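\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\MI}{{\mathsf I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cred}{C_{\rm red}}
\newcommand{\Crisk}{C_{\rm risk}}

\begin{document}

\title{Exact Minimax Redundancy and Risk of Simple ReLU Neural Networks with Both Layers Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To find the description length of a neural network whose hidden layer must be learned, we study two-layer ReLU networks with $d$ Gaussian inputs, any number $m\ge d$ of hidden nodes, weight norm at most $B$, and noise variance $\sigma^2$. We determine the leading terms of the minimax redundancy and the minimax risk, including their constants. When $B/\sigma$ is fixed and the sample size satisfies $d^{1+c}\le n\le d^{3-c}$, the minimax redundancy is asymptotic to $\kappa B\sqrt{nd}/\sigma$, where $\kappa\approx0.1735$ is the maximum of an explicit function of one variable. An asymptotically least favorable prior consists of random orthogonal neurons with equal weights. The minimax risk is asymptotic to $\kappa'\sigma B\sqrt{d/n}$, where $\kappa'$ is given by a variational formula free of $d$, $m$ and $n$, and lies between $0.249$ and $0.347$. The proof rests on two results. One is a formula for the mutual information of multi-index models with as many as $d^{1-c}$ unknown directions. The other is a sharp inequality which says that no arrangement of neurons carries more information per unit of weight than a single neuron of the best size.
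\end{abstract}

\begin{IEEEkeywords}
Minimum Description Length Principle, Minimax Redundancy, Minimax Risk, Neural Network, Multi-Index Model.
\end{IEEEkeywords}

\section{Introduction}
Wide neural networks generalize although their parameters can far outnumber the data. The minimum description length (MDL) principle offers an explanation: what matters is the number of extra nats needed to encode the data when the weights are unknown. This quantity is the redundancy, and Barron and Cover \cite{BC91} showed that it controls the risk. For regular parametric models, the minimax redundancy is known precisely \cite{CB94}. For wide networks with a learned hidden layer, to our knowledge, only bounds on its order have been available.

In this paper, we consider the simple ReLU networks of Takeishi and Takeuchi \cite{TT}. The input is standard Gaussian in $\R^d$, the hidden layer has $m$ nodes with weight matrix $W$, the output weights satisfy $\norm v\le1$, and the noise is Gaussian with variance $\sigma^2$. In \cite{TT}, $W$ is known, and $v$ is encoded along the leading eigenvectors of its Fisher information matrix (FIM). The resulting risk bound is independent of $m$. It has a term $O(d^2\log n/n)$ and a term of order $\norm W_F^2/\sigma^2$ which does not decrease with $n$.

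We let $W$ be unknown as well, subject only to $\norm W_F\le B$, and ask for the best possible redundancy and risk. For example, let $B/\sigma$ and $c>0$ be fixed, $m\ge d$, and $d^{1+c}\le n\le d^{3-c}$. Then we prove (Theorem \ref{thm_main}) that, as $d\to\infty$,
\[
\text{minimax redundancy}\sim\frac{\Cred}{2\sqrt{2\pi}}\,\frac{B\sqrt{nd}}{\sigma},
\qquad
\text{minimax risk}\sim\frac{\Crisk}{\sqrt{2\pi}}\,\sigma B\sqrt{\frac dn}.
\]
The constant $\Cred\approx0.8697$ is explicit. The constant $\Crisk$ is the value of a variational problem, and $0.624<\Crisk\le\Cred$.

The idea is to separate the shape of a network from its orientation. At the precision relevant to $n$ samples, every network can be replaced by one with far fewer than $d$ neurons. The weights of these neurons and the angles between them are cheap to describe, so almost the whole code length is spent on their orientation in $\R^d$. We compute this cost for every shape (Theorem \ref{thm_formula}). We then maximize it over all shapes, including those with correlated neurons and cancelling signs (Theorem \ref{thm_extremal}).

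Section \ref{sec_minimax} gives the definitions and a comparison lemma. Section \ref{sec_index} treats a general multi-index model, and Section \ref{sec_relu} applies the result to ReLU networks.

\subsection{Related Works}
Barron \cite{Barron94} obtained the rate $\sqrt{d\log n/n}$ for sigmoidal networks by complexity regularization. For norm-bounded ReLU networks, upper bounds are given by Bach \cite{Bach}, and lower bounds for related classes by Klusowski and Barron \cite{KB}. For fixed $d$, the entropy exponent and the minimax rate are studied in \cite{SX,PN}, and deep versions in \cite{NN}. These results concern orders of magnitude. Exact minimax constants are classical for ellipsoids \cite{Pinsker} and $\ell_p$ balls \cite{DJ}, where the problem separates into coordinates. Neurons form a continuum of correlated functions, and no such separation is available.

Mutual information formulas of the type in Theorem \ref{thm_formula} are known for a fixed number of directions. See Aubin et al.\ \cite{Aubin} for committee machines, and Chen, Mourrat and Xia \cite{CMX} for tensors. For growing rank, see \cite{PBM,BKR}, which treat matrices. Our proof uses the adaptive interpolation method of Barbier and Macris \cite{BM}, and the principle that weak side information makes overlap matrices concentrate \cite{Barbier}. What we add is a concentration bound valid up to rank $d^{1-c}$, and an ordered family of interpolation paths along which it can be used. The fixed point in the proof of Theorem \ref{thm_extremal} is in the spirit of Lewis' change of density \cite{Lewis}.

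\section{Minimax Redundancy and Statistical Risk}
\label{sec_minimax}
Vectors are columns and logarithms are natural. We write $\norm A_2$, $\norm A_F$ and $\norm A_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,A'\rangle=\tr(A^TA')$. A scalar function of a symmetric matrix acts on its eigenvalues. The letter $C$ denotes constants which depend at most on the exponent $c$ in our assumptions, and $\ell=\log d$.

The data $(x^n,y^n)$ are $n$ independent pairs with
\[
x\sim\mathcal N(0,I_d),\qquad p_f(y|x)=\mathcal N(y|f(x),\sigma^2).
\]
Let $\norm f^2=\E f(x)^2$ and $\norm f_n^2=n^{-1}\sum_tf(x^{(t)})^2$. For a class $\mathcal F$ which is compact in $\norm\cdot$, define
\[
\mathrm{Red}(\mathcal F)=\inf_Q\sup_{f\in\mathcal F}\E\Bigl[\log\frac{p_f(y^n|x^n)}{Q(y^n|x^n)}\Bigr],
\qquad
\mathrm{Risk}(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\E\norm{\hat f-f}^2.
\]
Here $Q$ ranges over conditional densities of total mass at most one, which include all two-stage codes, and $\hat f$ ranges over all estimators.

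Let $f$ be drawn from a prior $\pi$. A \emph{replica} $f'$ is a draw from the posterior, independent of $f$ given the data. The minimax theorems \cite{Haussler,LeCam} state that
\begin{equation}\label{minimax}
\mathrm{Red}(\mathcal F)=\sup_\pi I(f;y^n|x^n),\qquad
\mathrm{Risk}(\mathcal F)=\sup_\pi\tfrac12\E\norm{f-f'}^2,
\end{equation}
and that finitely supported priors suffice in both suprema.

\subsection{Comparison of Gaussian Channels}
For a square integrable random element $\theta$ of a separable Hilbert space, let $\MI(\theta)=I(\theta;\theta+Z)$, where $Z$ is standard white noise. By the I-MMSE relation \cite{GSV}, the function $\tau\mapsto\MI(\sqrt\tau\theta)$ is concave, with derivative $\frac14\E\norm{\theta-\theta'}^2$ for a replica $\theta'$. The derivative formula remains valid in the presence of further observations, if the replica is drawn given all of them.

\begin{lemma}\label{lem_compare}
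Let $\theta(u)$ and $\eta(u)$ be square integrable functions of one random parameter $u$.
\begin{enumerate}
\item If $\alpha\ge1$ and $\norm{\theta(u)-\theta(u')}^2\le\alpha\norm{\eta(u)-\eta(u')}^2+\beta$ for all $u,u'$, then $\MI(\theta)\le\alpha\MI(\eta)+\beta/4$.
\item If $\theta$ and $\eta$ take values in the same space, then $|\MI(\theta)^{1/2}-\MI(\eta)^{1/2}|^2\le\frac12\E\norm{\theta-\eta}^2$.
\end{enumerate}
\end{lemma}

{\it Proof:} Consider the information of the pair $(\sqrt t\,\theta,\sqrt{\alpha(1-t)}\,\eta)$. It is $\MI(\theta)$ at $t=1$, and at most $\alpha\MI(\eta)$ at $t=0$ by concavity. Its derivative is
$\frac14\E[\norm{\theta-\theta'}^2-\alpha\norm{\eta-\eta'}^2]$, which gives 1). For 2), put $e=\theta-\eta$ and $\alpha=1+\delta$. The derivative is at most $\frac14(1+1/\delta)\E\norm{e-e'}^2\le\frac12(1+1/\delta)\E\norm e^2$. Optimize over $\delta>0$, and then exchange $\theta$ and $\eta$.

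{\it Remark}: The case $\alpha=1$, $\beta=0$ is the entropic Kneser--Poulsen inequality \cite{AL}.

\section{Multi-Index Model}
\label{sec_index}
Let $U$ be uniformly distributed on the $d\times r$ matrices with orthonormal columns. Consider a signal $\theta(U)$ in a Hilbert space such that
\begin{equation}\label{kernel}
\langle\theta(U),\theta(U')\rangle=d\,\xi(U^TU')\quad\text{for all }U,U'.
\end{equation}
Our example is the function $x\mapsto\sqrt d\,g(U^Tx)$ for a known $g:\R^r\to\R$. Let $\mathcal S=\{M\in\R^{r\times r}:0\preceq M\preceq I\}$. We call a map $b$ from $\mathcal S$ to the symmetric matrices \emph{monotone} if $M\preceq M'$ implies $0\preceq b(M)\preceq b(M')$.

\begin{assumption}\label{as_xi}
The function $\xi$ is continuously differentiable on $\{R:\norm R_2\le1\}$, with $\norm{\nabla\xi(R)}_2\le L$, and $\nabla\xi$ is monotone on $\mathcal S$.
\end{assumption}

Define $H(q)=-q-\log(1-q)$, with $H(1)=\infty$, and
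\begin{equation}\label{defPhi}
\Phi(\xi)=\min_{M\in\mathcal S}\bigl\{\xi(I)-\xi(M)+\tr H(M)\bigr\}.
\end{equation}

\subsection{Mutual Information for the Multi-Index Model}
\begin{theorem}\label{thm_formula}
Fix $c\in(0,1)$. Suppose that $r\le d^{1-c}$ and that Assumption \ref{as_xi} holds with $1\le L\le d^{c/10}$. Then for all sufficiently large $d$,
\[
\Bigl|\frac2d\,\MI(\theta(U))-\Phi(\xi)\Bigr|\le CLr\,d^{-c/40}.
\]
Suppose further that the columns of $U$ are divided into blocks, and that $\theta(U)$ is unchanged when the sign of any one block is reversed. Then the same bound holds with the minimum in \eqref{defPhi} restricted to block-diagonal $M$.
\end{theorem}

{\it Remark}: We do not assume that $\xi$ is convex. Convexity fails in general for networks with output weights of both signs.

\subsection{Design of Interpolation}
Put $\epsilon=d^{-c/10}$, so that $L\le1/\epsilon$ and $\sqrt{r/d}\le\epsilon^5$. For $t\in[0,1]$ and an $r\times r$ matrix $S\succeq0$, consider the observation
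\[
Y=\bigl(\sqrt t\,\theta(U)+Z,\ \sqrt d\,US^{1/2}+Z'\bigr)
\]
with independent standard noises. Let $\bar U=\E[U|Y]$, let $U'$ be a replica, and define
\[
\Psi(t,S)=t\xi(I)+\tr S-\frac2dI(U;Y),\qquad M(t,S)=\E[\bar U^T\bar U]\in\mathcal S.
\]
The I-MMSE relation and its matrix form \cite{GSV,RPD} give
\begin{equation}\label{derivs}
\partial_t\Psi=\E\,\xi(U^TU'),\qquad\nabla_S\Psi=M(t,S),
\end{equation}
and both are continuous. If $S\preceq S'$, the observation at $S$ is a degraded version of that at $S'$. Hence $M(t,S)\preceq M(t,S')$ by Jensen's inequality. Let
\[
\Omega(t,S)=\tr\bigl(M(t,S+\epsilon^2I)-M(t,S)\bigr).
\]

\begin{lemma}\label{lem_conc}
If $\norm S_2\le2/\epsilon$, then $\E\norm{U^TU'-M(t,S)}_*\le Cr\,(\Omega(t,S)/r+\epsilon)^{1/4}$.
\end{lemma}

The proof is given in Appendix \ref{app_conc}. We now construct a path along which $\Omega$ is small.

Let $b$ be a continuous monotone map with $\norm b_2\le1/\epsilon$. For $j=0,1,\dots,\lceil1/\epsilon\rceil$, consider
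\begin{equation}\label{ode}
\frac{d}{ds}S^j_s=b\bigl(M(1-s,S^j_s)\bigr),\qquad S_0^j=j\epsilon^2I,\qquad0\le s\le1.
\end{equation}
The right-hand side is nondecreasing in $S^j_s$, so each step of the Euler scheme preserves the relations $S^{j+1}_s\succeq S^j_s+\epsilon^2I$. By the Arzel\`a--Ascoli theorem, there are solutions of \eqref{ode} which satisfy these relations for all $s$. For them,
\[
\sum_{j<\lceil1/\epsilon\rceil}\Omega(1-s,S_s^j)\le\sum_{j<\lceil1/\epsilon\rceil}\tr\bigl(M(1-s,S^{j+1}_s)-M(1-s,S^j_s)\bigr)\le r.
\]
Hence one of these paths, which we denote by $S_s$, satisfies
\begin{equation}\label{goodpath}
\int_0^1\Omega(1-s,S_s)\,ds\le\epsilon r,\qquad\norm{S_0}_2\le\epsilon,\qquad\norm{S_s}_2\le2/\epsilon.
\end{equation}
We write $M_s=M(1-s,S_s)$.

\subsection{Proof of Theorem \ref{thm_formula}}
It suffices to show that $\Psi(1,0)$ is within $CLr\epsilon^{1/4}$ of $\max_{M\in\mathcal S}\{\xi(M)-\tr H(M)\}$.

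First we evaluate $\Psi(0,S)$. Write $U=G(G^TG)^{-1/2}$ with a standard Gaussian $d\times r$ matrix $G$. Then
\[
\E\norm{G-\sqrt d\,U}_F^2\le d^{-1}\E\norm{G^TG-dI}_F^2=r(r+1),\qquad\MI(GS^{1/2})=\frac d2\log\det(I+S).
\]
For $\norm S_2\le2/\epsilon$, part 2) of Lemma \ref{lem_compare} therefore gives $|\Psi(0,S)-\Psi_0(S)|\le C\epsilon^{-1}r\sqrt{r/d}\le\epsilon r$, where
\begin{equation}\label{legendre}
\Psi_0(S)=\tr S-\log\det(I+S)=\max_{M\in\mathcal S}\{\langle S,M\rangle-\tr H(M)\}.
\end{equation}
The maximum is attained at $M=I-(I+S)^{-1}$. In particular, $\Psi_0$ is convex.

Next we integrate the derivative of $\Psi(1-s,S_s)$. By \eqref{derivs} and Assumption \ref{as_xi}, we have $|\partial_t\Psi-\xi(M_s)|\le L\,\E\norm{U^TU'-M_s}_*$. By Lemma \ref{lem_conc}, Jensen's inequality and \eqref{goodpath}, the integral of this error is at most $CLr\epsilon^{1/4}$. The gradients of $\Psi$ and $\Psi_0$ lie in $\mathcal S$, so removing the initial value $S_0$ costs at most $2\epsilon r$. Thus
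\begin{equation}\label{sumrule}
\Psi(1,0)=\Psi_0\Bigl(\int_0^1b(M_s)\,ds\Bigr)+\int_0^1\bigl\{\xi(M_s)-\langle b(M_s),M_s\rangle\bigr\}ds+O(Lr\epsilon^{1/4}).
\end{equation}

For the lower bound, fix $M^*\in\mathcal S$ and take
\[
b(M)=\int_0^1\nabla\xi\bigl((1-u)M^*+uM\bigr)du.
\]
This map is monotone, and $\langle b(M),M-M^*\rangle=\xi(M)-\xi(M^*)$. Using $M^*$ in \eqref{legendre}, we find that the main terms of \eqref{sumrule} add up to at least $\xi(M^*)-\tr H(M^*)$.

For the upper bound, write $M^\epsilon=(1-\epsilon)M$ and take
\[
b(M)=(I-M^\epsilon)^{-1}-I.
\]
This map is also monotone, with $\norm b_2\le1/\epsilon$. By \eqref{legendre},
\[
\Psi_0(b(M))=\langle b(M),M^\epsilon\rangle-\tr H(M^\epsilon)\le\langle b(M),M\rangle-\tr H(M^\epsilon).
\]
Since $\Psi_0$ is convex, the main terms of \eqref{sumrule} add up to at most
\[
\int_0^1\{\xi(M_s)-\tr H(M_s^\epsilon)\}\,ds\le\max_s\{\xi(M_s^\epsilon)-\tr H(M_s^\epsilon)\}+\epsilon Lr.
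\]
This proves the first claim.

For the second claim, let $D$ be a diagonal matrix which reverses the sign of one block. If $S$ is block-diagonal, the symmetry $(U,Z')\mapsto(UD,Z'D)$ shows that $M(t,S)=DM(t,S)D$. Thus $M(t,S)$ is block-diagonal. In the upper bound, all Euler iterates, and hence all $M_s^\epsilon$, are then block-diagonal. The lower bound holds for every $M^*$, so the proof is complete.

\section{Simple ReLU Networks}
\label{sec_relu}
Let $\varphi(z)=\max(z,0)$, applied element-wise. Our model is
\[
\mathcal F=\bigl\{x\mapsto v^T\varphi(W^Tx):\ v\in\R^m,\ W\in\R^{d\times m},\ \norm v\le1,\ \norm W_F\le B\bigr\}.
\]
By homogeneity and the Cauchy--Schwarz inequality, $\mathcal F$ consists exactly of the functions $\sum_{i\le m}c_i\varphi(w_i\cdot x)$ with unit vectors $w_i$ and $\sum_i|c_i|\le B$. The random hidden layer of \cite{TT} has $\norm W_F\approx\sqrt d$.

\subsection{Analysis of the Fisher Information Kernel}
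For unit vectors with $w\cdot w'=q$, we have \cite{CS,TIT}
\[
\E[\varphi(w\cdot x)\varphi(w'\cdot x)]=\frac1{2\pi}+\frac q4+\frac{k(q)}{2\pi},\qquad k(q)=q\arcsin q+\sqrt{1-q^2}-1.
\]
Up to scale factors, these are the entries of the FIM of $v$. The three terms correspond to the orthogonal decomposition
\begin{equation}\label{split}
\varphi(z)=\frac1{\sqrt{2\pi}}+\frac z2+\frac{\psi(z)}{\sqrt{2\pi}},\qquad\psi(z)=\sqrt{\pi/2}\,|z|-1.
\end{equation}
The affine part of a network has only $d+1$ parameters, and the leading terms will depend on $k$ alone.

A \emph{reduced network} on $\R^r$ is a finite sum $g(z)=\sum_ia_i\psi(w_i\cdot z)$ with unit vectors $w_i\in\R^r$. We write $\norm g_1=\sum_i|a_i|$ and $g_U(x)=g(U^Tx)$. The signal $\sqrt d\,g_U$ satisfies \eqref{kernel} with
\begin{equation}\label{xig}
\xi_g(R)=\sum_{i,j}a_ia_jk(w_i^TRw_j),\qquad
\nabla\xi_g(R)=\sum_{i,j}a_ia_jk'(w_i^TRw_j)\,w_iw_j^T=\E[\nabla g(z)\nabla g(z')^T].
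\end{equation}
Here $z,z'$ are jointly Gaussian, each is standard, and $\E[zz'^T]=R$. The Taylor coefficients of $k'=\arcsin$ are nonnegative, so $\nabla\xi_g$ is monotone by the Schur product theorem. In particular, $\xi_g$ is nondecreasing on $\mathcal S$.

Write $\Phi(g)=\Phi(\xi_g)$. The function $\tau\mapsto\Phi(\sqrt\tau g)$ is a minimum of affine functions, so it is concave, and it vanishes at zero. Let $\mathcal E(g)$ be its left derivative at $\tau=1$. Equivalently, $\mathcal E(g)$ is the largest value of $\xi_g(I)-\xi_g(M)$ among the minimizers in \eqref{defPhi}. Our constants are
\begin{equation}\label{constants}
\Cred=\max_{0\le q<1}\frac{\lambda(q)\{k(1)-k(q)\}+H(q)}{\sqrt{\lambda(q)}},\qquad
\Crisk=\sup_g\frac{\mathcal E(g)}{\norm g_1},
\end{equation}
where
\[
\lambda(q)=\frac q{(1-q)\arcsin q},\qquad\lambda(0)=1,
\]
and the supremum is over all reduced networks with $\norm g_1>0$, in all dimensions. Numerically, $\Cred\approx0.8697$, and the maximum is attained at $q^*\approx0.842$.

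\begin{theorem}\label{thm_extremal}
Every reduced network satisfies $\Phi(g)\le\Cred\norm g_1$. Equality holds for a single neuron of weight $a^*=\sqrt{\lambda(q^*)}\approx2.308$. Moreover, $0.624<\Crisk\le\Cred$.
\end{theorem}

\subsection{Redundancy and Risk for Simple ReLU Networks}
Define
\[
N=\frac B\sigma\sqrt{\frac n{2\pi d}}.
\]
The quantities $n,m,B,\sigma$ may all depend on $d$.

\begin{assumption}\label{as_regime}
For some fixed $c>0$, we have $d^c\le N\le d^{1-c}$ and $Nd^{1+c}\le n\le d^{1/c}$. Also, $m\ge d$.
\end{assumption}

If $B/\sigma$ is fixed, the conditions on $n$ say that $d^{1+c'}\le n\le d^{3-c'}$ for some $c'>0$.

\begin{theorem}\label{thm_main}
Under Assumption \ref{as_regime}, as $d\to\infty$,
\begin{align}
\mathrm{Red}(\mathcal F)&=\Bigl(\frac{\Cred}{2\sqrt{2\pi}}+o(1)\Bigr)\frac{B\sqrt{nd}}\sigma,\label{mainred}\\
\mathrm{Risk}(\mathcal F)&=\Bigl(\frac{\Crisk}{\sqrt{2\pi}}+o(1)\Bigr)\sigma B\sqrt{\frac dn}.\label{mainrisk}
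\end{align}
The $o(1)$ terms are uniform in $m$.
\end{theorem}

The proof uses two further lemmas, both under Assumption \ref{as_regime}. The first removes the bound on $L$ from Theorem \ref{thm_formula} in the case of networks. The second handles the random inputs.

\begin{lemma}\label{lem_network}
Uniformly over reduced networks $g$ on $\R^r$ with $r\le2N\ell$ and $\norm g_1\le2N$, we have
$\MI(\sqrt d\,g_U)=\frac d2\Phi(g)+o(Nd)$.
\end{lemma}

\begin{lemma}\label{lem_design}
With probability at least $1-Ce^{-d}$, all $f,f'\in\mathcal F$ satisfy
\[
\bigl|\norm{f-f'}_n^2-\norm{f-f'}^2\bigr|\le C\ell^3d^{-c/2}\bigl(\norm{f-f'}^2+B^2/N\bigr).
\]
\end{lemma}

They are proved in Appendices \ref{app_network} and \ref{app_design}.

\subsection{Proof of Theorem \ref{thm_extremal}}
Let
\[
\bar k(q)=\int_0^1k'(1-u(1-q))\,du,\qquad\text{so that}\qquad(1-q)\bar k(q)=k(1)-k(q).
\]
We use the following scalar fact, which is proved in Appendix \ref{app_scalar}.

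\begin{lemma}\label{lem_scalar}
There are a concave function $\rho:[0,1]\to(0,\infty)$ with $\rho\bar k\le1$ and a continuous function $\chi:[0,\infty)\to[0,1)$ such that
\[
(1-\chi(s))s+H(\chi(s))\le\Cred\sqrt{s\,\rho(\chi(s))}\qquad\text{for all }s\ge0.
\]
\end{lemma}

For $M\in\mathcal S$, define
\[
T(M)=\int_0^1\nabla\xi_g(I-u(I-M))\,du=\sum_{i,j}a_ia_jK_{ij}w_iw_j^T,\qquad
K_{ij}=\int_0^1k'\bigl(w_i^T(I-u(I-M))w_j\bigr)du.
\]
Then $\xi_g(I)-\xi_g(M)=\langle T(M),I-M\rangle$. The matrix $K$ is positive semidefinite, so $K_{ij}=z_i\cdot z_j$ for vectors with $\norm{z_i}^2=\bar k(w_i^TMw_i)$. Hence $T(M)=AA^T$ with $A=\sum_ia_iw_iz_i^T$.

The map $M\mapsto\chi(T(M))$ is continuous from $\mathcal S$ to itself. By Brouwer's theorem, it has a fixed point $M$, and this $M$ commutes with $T(M)$. Let $s_1,\dots,s_r$ be the eigenvalues of $T(M)$. Using $M$ in \eqref{defPhi} and applying Lemma \ref{lem_scalar}, we obtain
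\[
\Phi(g)\le\sum_l\bigl\{(1-\chi(s_l))s_l+H(\chi(s_l))\bigr\}\le\Cred\sum_l\sqrt{s_l\,\rho(\chi(s_l))}=\Cred\norm{\rho(M)^{1/2}A}_*.
\]
By concavity, $w_i^T\rho(M)w_i\le\rho(w_i^TMw_i)$. The triangle inequality now gives
\[
\norm{\rho(M)^{1/2}A}_*\le\sum_i|a_i|\bigl\{\rho(w_i^TMw_i)\,\bar k(w_i^TMw_i)\bigr\}^{1/2}\le\norm g_1.
\]
This proves the inequality. Since $\mathcal E(g)\le\Phi(g)$, it also gives $\Crisk\le\Cred$.

It remains to evaluate a single neuron, for which
\[
\Phi(a\psi)=\min_{0\le q<1}\bigl\{a^2(k(1)-k(q))+H(q)\bigr\}.
\]
The derivative of the expression in braces is $k'(q)(\lambda(q)-a^2)$. Write $(\arcsin q)/q=\sum_jb_jq^{2j}$, where $1=b_0>b_1>\cdots$. Then
\[
\frac1{\lambda(q)}=\frac{1-\sum_{j\ge1}(b_{j-1}-b_j)q^{2j}}{1+q}
\]
is strictly decreasing. Hence, for $a^2=\lambda(q)$, the unique minimizer is $q$. Taking $q=q^*$ gives the equality case. Taking $q=0.35$ gives
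$\mathcal E(a\psi)/a=\sqrt{\lambda(q)}\,(k(1)-k(q))=0.6244\ldots$, which completes the proof.

\subsection{Design of Priors}
Let $g=\sum_ia_i\psi(w_i\cdot z)$ be a fixed reduced network on $\R^{r_0}$, and put $J=\lfloor N/\norm g_1\rfloor$. Let $U=(U_1,\dots,U_J)$ be uniform, with $J$ blocks of $r_0$ columns each. Define $\pi_g$ as the law of
\[
f(x)=\frac BN\sum_{j=1}^J\sum_ia_i\,\varphi\bigl((U_jw_i)\cdot x\bigr).
\]
Thus we place $J$ copies of $g$ in random, mutually orthogonal subspaces. The total weight is at most $B$, and the number of neurons is $O(N)=o(d)$. Hence $\pi_g$ is supported on $\mathcal F$ for large $d$.

The signal $\theta=\sqrt d\sum_jg_{U_j}$ is unchanged when the sign of a block is reversed, because $\psi$ is even. Since $k'(0)=0$, its matrix $\nabla\xi(I)$ is block-diagonal with blocks $\nabla\xi_g(I)$. By \eqref{xig} and the Cauchy--Schwarz inequality, Assumption \ref{as_xi} holds with $L=O(1)$. Since $k(0)=0$, the minimum over block-diagonal matrices splits into $J$ identical problems. Theorem \ref{thm_formula} therefore gives, for each fixed $\tau>0$,
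\begin{equation}\label{copies}
\MI(\sqrt\tau\theta)=\frac{Nd}2\,\frac{\Phi(\sqrt\tau g)}{\norm g_1}+o(Nd).
\end{equation}

\subsection{Proof of Theorem \ref{thm_main}}
For a prior $\pi$ on $\mathcal F$ and $\tau\in[1/2,2]$, let $I_\pi(\tau)$ be the value of $I(f;y^n|x^n)$ when the noise variance is $\sigma^2/\tau$. This is a concave function of $\tau$. Let $e_\pi=\frac n{2\sigma^2}\E\norm{f-f'}^2$ at $\tau=1$. By \eqref{minimax}, the two claims are
\begin{equation}\label{goal}
\sup_\pi I_\pi(1)=\tfrac12\Cred Nd+o(Nd),\qquad\sup_\pi e_\pi=\Crisk Nd+o(Nd).
\end{equation}

{\it Step 1: Reduction to white noise.}
For $f=\sum_ic_i\varphi(w_i\cdot x)$, put $a_i=c_iN/B$, so that $\sum_i|a_i|\le N$. By \eqref{split}, $\sqrt nf/\sigma$ is the orthogonal sum of an affine function and
\[
\theta(f)=\sqrt d\sum_ia_i\psi(w_i\cdot x).
\]
We claim that, uniformly in $\pi$ and $\tau$,
\begin{equation}\label{reduction}
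I_\pi(\tau)=(1+o(1))\,\MI(\sqrt\tau\theta(f))+o(Nd),\qquad e_\pi=(2+o(1))\,I_\pi'(1)+o(Nd).
\end{equation}
Given $x^n$, the data form a Gaussian channel with squared distances $\tau n\norm{f-f'}_n^2/\sigma^2$. Note that $nB^2/(\sigma^2N)=2\pi Nd$. On the event of Lemma \ref{lem_design}, part 1) of Lemma \ref{lem_compare} compares this channel in both directions with that of $\sqrt{\tau n}f/\sigma$. The affine part lies in a fixed space of dimension $d+1$, so it adds between $0$ and $Cd\ell=o(Nd)$ to the information. This gives the first relation. The second follows from Lemma \ref{lem_design} and $I_\pi'(1)=\frac n{4\sigma^2}\E\norm{f-f'}_n^2$. The exceptional event contributes $o(1)$, because all these quantities have second moments polynomial in $d$.

{\it Step 2: Upper bounds.}
Let $f_0$ have a finitely supported prior, and let $f(x)=f_0(O^Tx)$ for an independent uniform orthogonal matrix $O$. Conditioning on $O$ shows that neither $I_\pi(1)$ nor $e_\pi$ decreases when we pass from $f_0$ to $f$. So we may take $\pi$ to be the law of $f$.

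Let $r=\lceil N\ell\rceil$. For each value of $f_0$, sample $r$ of its neurons with probabilities proportional to $|a_i|$, as in Maurey's argument. This gives an approximation of $\theta(f_0)$ by $r$ neurons, with the same total weight and with squared error at most $dN^2k(1)/r=o(Nd)$. These neurons lie in an $r$-dimensional subspace. Thus the approximation has the form $\sqrt d\,g_{U_0}$ for a reduced network $g$ on $\R^r$ with $\norm g_1\le N$.

Round the parameters of $g$ to precision $d^{-3}$, without increasing $\norm g_1$. Then $g$ belongs to a fixed set whose cardinality has logarithm $O(r^2\ell)=o(Nd)$. The matrix $U=OU_0$ is uniform and independent of $g$, and
\[
\norm{\theta(f)-\sqrt d\,g_U}^2=o(Nd).
\]
Conditioning on $g$ changes the information of $\sqrt{\tau d}\,g_U$ by $o(Nd)$. The conditional information is given by Lemma \ref{lem_network}, and it is $O(Nd)$ by Theorem \ref{thm_extremal}. Hence part 2) of Lemma \ref{lem_compare} and \eqref{reduction} yield
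\begin{equation}\label{anyprior}
I_\pi(\tau)=\frac d2\,\E\,\Phi(\sqrt\tau g)+o(Nd)
\end{equation}
uniformly. By Theorem \ref{thm_extremal}, $I_\pi(1)\le\frac12\Cred Nd+o(Nd)$.

The left derivative of $\Phi(\sqrt\tau g)$ in $\tau$ is $\mathcal E(\sqrt\tau g)/\tau\le\Crisk N/\sqrt\tau$. For fixed $\delta\in(0,1/2)$, concavity and \eqref{anyprior} give
\[
2I_\pi'(1)\le\frac2\delta\{I_\pi(1)-I_\pi(1-\delta)\}\le\frac{\Crisk Nd}{\sqrt{1-\delta}}+o(Nd).
\]
Let $d\to\infty$ and then $\delta\to0$. With \eqref{reduction}, this proves the upper bounds in \eqref{goal}.

{\it Step 3: Lower bounds.}
For $\pi=\pi_g$ with $g=a^*\psi$, relations \eqref{copies} and \eqref{reduction} and Theorem \ref{thm_extremal} give $I_\pi(1)=\frac12\Cred Nd+o(Nd)$.

For the risk, fix any reduced network $g$ with $\norm g_1>0$ and any $\delta\in(0,1/2)$. Let $\tilde g=\sqrt{1-\delta}\,g$, $\pi=\pi_{\tilde g}$ and $\tau=1/(1-\delta)$. By concavity, \eqref{copies} and \eqref{reduction},
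\[
2I'_\pi(1)\ge\frac{2\{I_\pi(\tau)-I_\pi(1)\}}{\tau-1}
=\sqrt{1-\delta}\,Nd\,\frac{\Phi(g)-\Phi(\tilde g)}{\delta\norm g_1}+o(Nd).
\]
Concavity also gives $\Phi(g)-\Phi(\tilde g)\ge\delta\,\mathcal E(g)$. Let $d\to\infty$, then $\delta\to0$, and take the supremum over $g$. This proves \eqref{goal} and the theorem.

\subsection{Remarks on our Results}
The prior which attains \eqref{mainred} has about $0.173\,(B/\sigma)\sqrt{n/d}$ orthonormal neurons with equal weights. Each neuron costs $\frac d2\Phi(a^*\psi)\approx1.004\,d$ nats. Thus the hardest networks cost about one nat per weight, in place of the usual $\frac12\log n$, and their width is set by $n$ and not by $m$. Their output weights are positive, so the restriction $v\ge0$ does not change the leading term of the redundancy.

Formula \eqref{mainred} is also a lower bound on the worst-case redundancy of every two-stage code. It therefore limits every risk bound that Barron and Cover's theorem can give for this model. The upper bound is attained by a Bayes mixture. We do not claim that a two-stage code attains it, nor that the optimal code or estimator can be computed efficiently.

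Two questions remain open. First, \eqref{constants} identifies $\Crisk$, but we have not evaluated it in closed form. We conjecture that a single neuron is again extremal, which would give $\Crisk\approx0.6245$. Second, our proof requires $N\ll d$. When $N$ is comparable with $d$, the code length $Nd$ is comparable with the dimension $d(d+3)/2$ of the leading eigenspaces of the FIM found in \cite{TIT,TT}. The shape of the network is then no longer cheap to describe, and we expect different constants.

\appendices

\section{Proof of Lemma \ref{lem_conc}}
\label{app_conc}
Put $h=\epsilon^2$, $\hat M=\bar U^T\bar U$, $M=\E\hat M$ and $\Omega=\Omega(t,S)$. Let $\bar U_+$ be the posterior mean given $Y$ and the further observation $\sqrt{dh}\,U+Z''$. Put $\hat M_+=\bar U_+^T\bar U_+$. Together, these observations are equivalent to the one at $(t,S+hI)$. Hence
\[
\Omega=\E\tr(\hat M_+-\hat M)=\E\norm{\bar U_+-\bar U}_F^2.
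\]

{\it 1) Fluctuation given $Y$.}
Define the $d\times d$ matrices $P=\E[UU^T|Y]$ and $V=P-\bar U\bar U^T$. They satisfy $0\preceq V\preceq P\preceq I$ and $\tr P=r$. Since $U$ and $U'$ are independent given $Y$,
\begin{equation}\label{thermal}
\E\bigl[\norm{U^TU'-\hat M}_F^2\,\big|\,Y\bigr]=\norm P_F^2-\norm{P-V}_F^2\le2\sqrt r\,\norm V_F.
\end{equation}
Let $\Pi$ project onto the top $j=\lceil\sqrt{rd}\rceil$ eigenvectors of $V$. The other eigenvalues are at most $r/j$, so $\norm V_F^2\le\tr(\Pi V)+r^2/j$. The projection $\Pi$ is a function of $Y$, and the further observation gives an estimate of $\Pi U$ with mean squared error $jr/(dh)$. The posterior mean does at least as well, so
\[
\E\tr(\Pi V)=\E\norm{\Pi(U-\bar U_+)}_F^2+\E\norm{\Pi(\bar U_+-\bar U)}_F^2\le\frac{jr}{dh}+\Omega.
\]
Thus $\E\norm V_F^2\le\Omega+\epsilon r$. With \eqref{thermal} and $\norm\cdot_*\le\sqrt r\norm\cdot_F$, we get
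\begin{equation}\label{conc1}
\E\norm{U^TU'-\hat M}_*\le\sqrt2\,r\,(\Omega/r+\epsilon)^{1/4}.
\end{equation}

{\it 2) Fluctuation of $\hat M$.}
For $\Delta\in\mathcal S$ and $0\le s\le h$, consider the further observation $Y_{s\Delta}=\sqrt{ds}\,U\Delta^{1/2}+Z''$. Let $\hat M_{s\Delta}$ be the corresponding version of $\hat M$. Let $X_\Delta$ be the Kullback--Leibler divergence of the conditional law of $Y_{h\Delta}$ given $Y$ from the law of $Z''$. The I-MMSE relation, applied conditionally on $Y$, and Jensen's inequality give
\[
X_\Delta=\frac d2\int_0^h\bigl\langle\Delta,\E[\hat M_{s\Delta}|Y]\bigr\rangle\,ds,\qquad
\hat M\preceq\E[\hat M_{s\Delta}|Y]\preceq\E[\hat M_+|Y].
\]
Hence $\langle\Delta,\hat M\rangle\le2X_\Delta/(dh)$ and $2\E X_\Delta/(dh)\le\langle\Delta,M\rangle+\Omega$. Therefore
\begin{equation}\label{testdelta}
\langle\Delta,\hat M-M\rangle\le\Omega+\frac2{dh}(X_\Delta-\E X_\Delta).
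\end{equation}

We have $X_\Delta=\E[\log(\mathcal Z_\Delta/\mathcal Z)|Y]$, where $\mathcal Z$ and $\mathcal Z_\Delta$ are the likelihood ratios of $Y$ and $(Y,Y_{h\Delta})$ against pure noise. Up to a constant factor,
\[
\mathcal Z=\int\exp\Bigl(\sqrt t\langle Z,\theta(\tilde U)\rangle+\sqrt d\langle Z',\tilde US^{1/2}\rangle+td\,\xi(U^T\tilde U)+d\langle S,U^T\tilde U\rangle\Bigr)d\tilde U,
\]
and $\mathcal Z_\Delta$ has two more terms of the same kind. The gradient of $\log(\mathcal Z_\Delta/\mathcal Z)$ in $Z$ is $\sqrt t$ times a difference of two posterior means of $\theta$. The range of $\theta$ has diameter at most $2\sqrt{Lrd}$, by \eqref{kernel} and Assumption \ref{as_xi}. The other signals have norm at most $\sqrt{2rd/\epsilon}$. So $\log(\mathcal Z_\Delta/\mathcal Z)$ is $C\sqrt{rd}/\epsilon$-Lipschitz in the noises. It is also $Cd\sqrt r/\epsilon$-Lipschitz in $U$ for the Frobenius norm.

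A $1$-Lipschitz function of $U$ is sub-Gaussian with variance proxy $C/d$, and a $1$-Lipschitz function of standard Gaussian noise has variance proxy $1$ \cite{Ledoux}. Conditional expectation preserves sub-Gaussian bounds. Thus $X_\Delta-\E X_\Delta$ has variance proxy $Crd/\epsilon^2$.

The set $\mathcal S$ has a $(1/d)$-net in the spectral norm with at most $\exp(Cr^2\ell)$ points. Taking the maximum of \eqref{testdelta} over this net gives, for large $d$,
\[
\E\sup_{\Delta\in\mathcal S}\langle\Delta,\hat M-M\rangle\le\Omega+C\epsilon^{-3}r\sqrt{r\ell/d}+2r/d\le\Omega+\epsilon r.
\]
Since $\E\tr(\hat M-M)=0$, the left-hand side equals $\frac12\E\norm{\hat M-M}_*$. Together with \eqref{conc1} and $\Omega\le r$, this proves the lemma.

\section{Proof of Lemma \ref{lem_network}}
\label{app_network}
Let $T=\nabla\xi_g(I)=\E[\nabla g\nabla g^T]$. Factor $T=AA^T$ as in the proof of Theorem \ref{thm_extremal}. The triangle inequality gives $\tr T^{1/2}\le\sqrt{\pi/2}\,\norm g_1$. Hence the number $r_1$ of eigenvalues of $T$ above $\ell^4$ is at most $CN/\ell^2$. Choose coordinates in which their eigenvectors come first, and split $U=(U_1,U_2)$ accordingly. We show that these $r_1$ directions are negligible on both sides of the claim.

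{\it 1) The information.}
Let $\hat U_1$ be the nearest point to $U_1$ in a $d^{-2}$-net, for the spectral norm, of the $d\times r_1$ matrices with orthonormal columns. The net can be chosen with log-cardinality $O(r_1d\ell)=o(Nd)$. Let $O$ be the orthogonal polar factor of
\[
\hat U_1U_1^T+(I-\hat U_1\hat U_1^T)(I-U_1U_1^T).
\]
Then $OU_1=\hat U_1$ and $\norm{O-I}_2\le4d^{-2}$. By part 2) of Lemma \ref{lem_compare}, replacing $U$ by $OU$ changes the information by $o(Nd)$. Conditioning on $\hat U_1$ then changes it by $o(Nd)$ as well.

Given $\hat U_1$, the matrix $OU_2$ is uniform in the orthogonal complement of $\hat U_1$. We obtain a multi-index model in dimension $d-r_1$ with kernel $d\,\tilde\xi(R)$, where $\tilde\xi(R)=\xi_g(I_{r_1}\oplus R)$. By \eqref{xig} and the Cauchy--Schwarz inequality, $\tilde\xi$ satisfies Assumption \ref{as_xi} with $L=\ell^4$. By concavity, replacing the factor $d$ by $d-r_1$ changes the information by a factor $1+o(1)$. Theorem \ref{thm_formula}, with $c/2$ in place of $c$, gives
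\[
\MI(\sqrt d\,g_U)=(1+o(1))\frac d2\Phi(\tilde\xi)+o(Nd).
\]

{\it 2) The variational problem.}
Since $\Phi(g)=O(N)$, it remains to show that $\Phi(g)=\Phi(\tilde\xi)+o(N)$. Let $\tilde M$ be optimal for $\tilde\xi$, and use $(1-N^{-2})I_{r_1}\oplus\tilde M$ in \eqref{defPhi}. This gives
\[
\Phi(g)\le\Phi(\tilde\xi)+N^{-2}\tr T+2r_1\log N=\Phi(\tilde\xi)+o(N).
\]
Conversely, let $M$ be optimal for $\xi_g$. Define $\tilde M\succeq0$ so that $(I-\tilde M)^{-1}$ is the lower right block of $(I-M)^{-1}$. Then $I-\tilde M$ is a Schur complement of $I-M$, so $M\preceq I_{r_1}\oplus\tilde M$ and $\xi_g(M)\le\tilde\xi(\tilde M)$. The function $H$ is nonnegative and increasing, so eigenvalue interlacing gives $\tr H(\tilde M)\le\tr H(M)$. Thus $\Phi(\tilde\xi)\le\Phi(g)$, which completes the proof.

\section{Proof of Lemma \ref{lem_design}}
\label{app_design}
The function $u=(f-f')/(2B)$ is a network of total weight at most one. Let $\bar u$ be the same network with $\varphi$ replaced by $\min(\varphi,\ell)$, and put $\gamma=\ell^3\sqrt{d/n}$. The Gaussian tail bound gives $\norm{u-\bar u}\le\gamma$.

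Let $X$ be the $n\times d$ input matrix. For a fixed unit vector $w$, the quantity $\norm{\varphi(Xw-\ell\mathbf 1)}$ is $1$-Lipschitz in $X$, and its mean is at most one. Take a union bound over an $n^{-1/2}$-net of the sphere, and use the event $\norm X_2\le3\sqrt n$. With probability at least $1-Ce^{-d}$, this quantity is at most $C\sqrt{d\ell}$ for all $w$. Then $\norm{u-\bar u}_n\le\gamma$ for all $u$.

Let $\mathcal H$ be the class of all clipped networks of total weight at most one. The clipped neurons are bounded by $\ell$ and have pseudo-dimension at most $d$. Hence the Rademacher complexity of $\mathcal H$ on any $n$ points is at most $\mathcal R=C\ell\sqrt{d/n}$. We use the following lemma of Srebro, Sridharan and Tewari \cite[Section 2]{SST}: on any sample, the Rademacher complexity of $\{\bar u^2:\bar u\in\mathcal H,\ \norm{\bar u}_n^2\le s\}$ is at most $C\sqrt s\,\log^{3/2}(64n)\,\mathcal R$.

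Put $\nu=N^{-1/2}$, so that $\gamma/\nu\le\ell^3d^{-c/2}$. Let $\Xi$ be the supremum of $|\norm{\bar u}_n^2-\norm{\bar u}^2|$ over $\bar u\in\mathcal H$ with $\norm{\bar u}\le\nu$. Symmetrization and the quoted lemma give
\[
\E\,\Xi\le C\gamma\,\E\sqrt{\nu^2+\Xi},
\]
so $\E\,\Xi\le C\gamma\nu$. The functions $\bar u^2$ in this supremum are bounded by $\ell^2$ and have variance at most $\ell^2\nu^2$. By Talagrand's inequality \cite{Ledoux}, with probability at least $1-e^{-d}$,
\[
\Xi\le C\bigl(\E\,\Xi+\ell\nu\sqrt{d/n}+\ell^2d/n\bigr)\le C\gamma\nu.
\]
If $\norm{\bar u}>\nu$, apply this to $\nu\bar u/\norm{\bar u}\in\mathcal H$. In both cases,
\[
\bigl|\norm{\bar u}_n^2-\norm{\bar u}^2\bigr|\le C(\gamma/\nu)(\norm{\bar u}^2+\nu^2).
\]
Replacing $\bar u$ by $u$ changes each norm by at most $\gamma$, which only changes $C$. This proves the lemma.

\section{Proof of Lemma \ref{lem_scalar}}
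\label{app_scalar}
The function $\bar k$ is increasing, and $\bar k(4/5)=1.1448\ldots$. We first show that $1/\bar k$ is concave on $[4/5,1]$. For $4/5\le q<1$ and $y=1-u(1-q)$,
\[
\bar k'(q)=\int_0^1\frac{u\,du}{(1-y^2)^{1/2}},\qquad\bar k''(q)=\int_0^1\frac{u^2y\,du}{(1-y^2)^{3/2}}.
\]
Here $y\ge4/5$ and $1-y^2\le2u/5$. By the Cauchy--Schwarz inequality,
\[
\frac{2\bar k'(q)^2}{\bar k''(q)}\le2\int_0^1\frac{\sqrt{1-y^2}}y\,du\le\frac53\sqrt{\frac25}<1.06<\bar k(q).
\]
Thus $(1/\bar k)''<0$ on this interval. Since $1/\bar k$ is decreasing, the function
\[
\rho(q)=1/\bar k(\max\{q,4/5\})
\]
is concave on $[0,1]$ and satisfies $\rho\bar k\le1$.

Define
\[
F(s,q)=(1-q)s+H(q)-\Cred\sqrt{s\rho(q)}.
\]
This is strictly convex in $q$, and it tends to infinity as $q\to1$, locally uniformly in $s$. Hence it has a unique minimizer $\chi(s)\in[0,1)$, which is continuous in $s$. It suffices to find, for each $s$, some $q$ with $F(s,q)\le0$. Put $s_0=\lambda(4/5)\bar k(4/5)=4.938\ldots$.

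\begin{enumerate}
\item Let $s\ge s_0$. Choose $q\in[4/5,1)$ with $s=\lambda(q)\bar k(q)$. Then, by \eqref{constants},
\[
F(s,q)=\lambda(q)\{k(1)-k(q)\}+H(q)-\Cred\sqrt{\lambda(q)}\le0.
\]
The case $s=s_0$ shows that
\[
\Cred\sqrt{\rho(4/5)}\ge\frac{s_0/5+H(4/5)}{\sqrt{s_0}}=0.8086\ldots.
\]
\item Let $s\le4$. Take $q=s/(1+s)\le4/5$. Then $F(s,q)\le\log(1+s)-0.808\sqrt s$. This is nonpositive, because the maximum of $\log(1+s)/\sqrt s$ is $0.8047\ldots$.
\item Let $4\le s\le s_0$. Take $q=4/5$. The function $F(s,4/5)$ is convex in $\sqrt s$, and it is nonpositive at both endpoints by the first two cases.
\end{enumerate}
This completes the proof.

\end{document}
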